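\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pom}{\mathsf{PoM}}
\newcommand{\ta}{\tilde\alpha}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Price of Misreporting in Opinion Dynamics\\ with Any Set of Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the misreporting game of Jalan and Papachristou, a set $S$ of users of an undirected weighted network feed false intrinsic opinions into the Friedkin--Johnsen dynamics. The Price of Misreporting ($\pom$) is the factor by which this changes the social cost. Those authors state a spectral bound on it when all users are strategic, and ask for a bound for arbitrary $S$. We show that the game has a unique pure Nash equilibrium for every $S$, and we answer their question. Suppose that all users have susceptibility $\alpha$ and weighted degree at most $d\alpha/(1-\alpha)$. Then
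\[
\pom\le 1+200\,\frac{d^2}{1+d}\,|S|^{\max\{0,\,1-2/d\}},
\]
whatever the size of the network. For every $d>0$ and every size $|S|\ge2$, weighted trees give a lower bound of the same form, with other absolute constants in place of $200$ and $2$. For large $d$ the worst case is therefore $d\,|S|^{1-\Theta(1/d)}$, up to constant factors. The lower bound also shows that the earlier spectral bound is incorrect, and that no function of the spectral radius and the susceptibility can replace it. For a single adversary and $d\ge1$, the worst case is $\Theta(\sqrt d)$.
\end{abstract}

\section{Introduction}

A user of a social network who knows that her neighbors adapt to her has a reason to overstate her position. When many users do this, each for her own ends, the network can settle far from where sincere discussion would have led. A platform would like to know how large the resulting loss can be, and whether it is governed by the network or by the number of manipulators.

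Jalan and Papachristou~\cite{JP} formalize this setting within the Friedkin--Johnsen (FJ) model~\cite{FJ}. There are $n$ agents on an undirected graph with weights $w_{ij}\ge0$ and Laplacian $L$. Agent $i$ has an intrinsic opinion $s_i\in\RR$ and a susceptibility parameter $\alpha_i\in(0,1)$. When the expressed opinions are $x\in\RR^n$, she pays
\begin{equation}\label{eq:cost}
c_i(x)=(1-\alpha_i)\sum_j w_{ij}(x_i-x_j)^2+\alpha_i(x_i-s_i)^2 .
\end{equation}
Sincere play leads to $z=Bs$, where $B=((I-A)L+A)^{-1}A$ and $A=\diag(\alpha_i)$. In the \emph{misreporting game}, each agent $i$ in a set $S$ picks a report $s_i'\in\RR$, while $s_j'=s_j$ for $j\notin S$. The outcome is $z'=Bs'$, and everyone pays \eqref{eq:cost} with her true opinion. With $C=\sum_i c_i$, the \emph{Price of Misreporting} is
\[
\pom=C(z')/C(z),
\]
where $z'$ is the outcome of a Nash equilibrium.

The equilibria are described in \cite[Theorem 2.2]{JP} by a linear system, whose solvability is not established there. For $S=[n]$ and a common susceptibility $\alpha$, \cite[Theorem 3.1]{JP} states that
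\begin{equation}\label{eq:JP}
\pom\le\frac{(\lambda_n+4\ta)(\lambda_n+\ta)^2}{\ta^5},
\end{equation}
where $\ta=\alpha/(1-\alpha)$ and $\lambda_n$ is the largest eigenvalue of $L$. The case of general $S$ is left open. This leads to our research question.

\begin{quote}
\textit{\textbf{(RQ)} How does the worst-case Price of Misreporting grow with the strength of social ties and with the number of strategic agents?}
\end{quote}

\noindent We obtain the following results.

\paragraph{Existence and Structure of the Equilibrium.}
For all susceptibilities and all $S$ there is exactly one pure equilibrium. Its outcome is the sincere FJ outcome on a directed network in which strategic agents discount their ties (Theorem~\ref{thm:nash}). We bound the shift of each expressed opinion in terms of the sincere cost, with no further dependence on the graph or on $S$ (Theorem~\ref{thm:shift}).

\paragraph{Upper and Lower Bounds for Any Set of Strategic Agents.}
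Let the susceptibility be common and the weighted degrees be at most $d\ta$. For $|S|=m\ge2$, we show that the worst-case value $\pom^*$ satisfies
\begin{equation}\label{eq:main}
c\,\frac{d^2}{1+d}\,m^{(1-7200/d)_+}\ \le\ \pom^*-1\ \le\ 200\,\frac{d^2}{1+d}\,m^{(1-2/d)_+}
\end{equation}
for all $d>0$ and $n\ge m$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Here $t_+=\max\{t,0\}$ and $c>0$ is an absolute constant. The two sides agree up to a constant factor and a constant rescaling of $d$. We do not determine the best constant in the exponent.

\paragraph{The Limits of Spectral Bounds.}
Taking $m=n$ in \eqref{eq:main} shows that \eqref{eq:JP} is false and that every general bound must depend on the number of agents (Corollary~\ref{cor:nospectral}). A valid substitute, for common susceptibility and every $S$, is $\pom\le2+\frac52(1+\lambda_n/\ta)|S|$. On a fixed graph it grows like $\ta^{-1}$ as $\alpha\to0$, whereas \eqref{eq:JP} grows like $\ta^{-5}$. If the graph is vertex-transitive and $S=[n]$, the factor $|S|$ can be dropped (Proposition~\ref{prop:special}). We also settle the order of the worst case for one adversary, and give a bound linear in $|S|$ for heterogeneous susceptibilities.

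\subsection{Preliminaries and Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for the standard basis vectors. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. Graphs have no loops. The weighted degree of $i$ is $D_i=\sum_jw_{ij}$, and $\max_iD_i\le\lambda_n\le2\max_iD_i$. Sums with $w_{ij}$ in a denominator range over pairs with $w_{ij}>0$. Whenever we speak of $\pom$, we assume $C(z)>0$.

Let $\ta_i=\alpha_i/(1-\alpha_i)$ and $K=\diag(\ta_i)$, so that $B=(L+K)^{-1}K$. The smallest and largest $\ta_i$ are $\ta_{\min}$ and $\ta_{\max}$. As observed in \cite{BKO}, $z$ minimizes the potential
\[
\Phi(x)=x^TLx+(x-s)^TK(x-s).
\]
Expanding around $z$, and summing \eqref{eq:cost} over $i$, gives respectively
\begin{gather}
\Phi(x)=\Phi(z)+(x-z)^T(L+K)(x-z),\label{eq:pyth}\\
(1-\alpha_{\max})\Phi(x)\le C(x)\le2(1-\alpha_{\min})\Phi(x).\label{eq:sandwich}
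\end{gather}

The Laplacian of possibly asymmetric weights $q_{ij}\ge0$ is the matrix $Q$ with $(Qx)_i=\sum_jq_{ij}(x_i-x_j)$. The matrix $Q+K$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. It therefore has a nonnegative inverse. The matrices $(Q+K)^{-1}K$ and $e^{-tQ}$, for $t\ge0$, are row-stochastic.

\subsection{Related Work}

\paragraph{Opinion Dynamics.}
Bindel, Kleinberg and Oren~\cite{BKO} show that the Price of Anarchy of the sincere FJ game is at most $9/8$ on undirected graphs, but polynomial in $n$ on bounded-degree trees directed toward the root. That example is the model for our lower bound. In our setting the network is undirected, so the asymmetry has to be produced by the equilibrium itself. Chen, Chen and Lu~\cite{CCL} bound the Price of Anarchy on directed graphs where no node exerts much more influence than it receives. A similar imbalance appears in the proof of our upper bound. These results do not bound $\pom$, because a strategic agent acts on discounted weights but pays according to the original ones.

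\paragraph{Manipulation of Opinions.}
A single adversary who changes intrinsic opinions in order to create discord is studied in \cite{GKT,CR}. The game considered here, its first-order conditions and the definition of $\pom$ are due to Jalan and Papachristou~\cite{JP}, which is the closest earlier work. Ebrahimi and Franceschetti~\cite{EF} study costly misreporting to a multiplex DeGroot consensus. They also find a unique equilibrium that acts as a reweighting, in their case of centralities. Their agents care about a single consensus value and pay for lying, so the game is different. Gentil and Bhaya~\cite{GB} analyze competing players who apply penalized controls to an FJ network.

\paragraph{Random Walks and Flows.}
FJ equilibria can be read as expectations under absorbing random walks~\cite{GTT,GS}. We combine this view with standard tools for electrical networks: removing cycles from a flow, bounding potential differences by the energy of a flow, and the series and parallel laws. See \cite{LP} for these techniques.

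\section{Strategic Opinion Formation}

When agent $i$ changes her report so that her own expressed opinion moves by one unit, the opinion of $j$ moves by $B_{ji}/B_{ii}$. A neighbor who follows her closely does little to restrain her. This suggests the following weights.

\begin{definition}[Discounted network]\label{def:q}
For $j\ne i$, let $h_{ij}=B_{ji}/B_{ii}$ and
\[
q_{ij}=\begin{cases}w_{ij}(1-h_{ij})&\text{if }i\in S,\\ w_{ij}&\text{if }i\notin S.\end{cases}
\]
From now on, $Q$ is the Laplacian of these weights.
\end{definition}

All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Nash Equilibrium]\label{thm:nash}
For every graph, all susceptibilities and every $S$, we have $0\le h_{ij}\le D_j/(D_j+\ta_j)$. The misreporting game has exactly one pure Nash equilibrium, given by
\[
z'=(Q+K)^{-1}Ks,\qquad s'=B^{-1}z'.
\]
There is no other equilibrium in mixed strategies with finite second moments.
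\end{theorem}

In particular, every $z_i'$ lies between the smallest and the largest true opinion, however extreme the reports are. The next theorem compares $z'$ with $z$.

\begin{theorem}[Shift of Opinions]\label{thm:shift}
For every graph, all susceptibilities and every $S$, the vector $y=z'-z$ satisfies
\begin{align}
\ta_{\min}\|y\|_\infty^2&\le\Phi(z),\label{eq:sup}\\
y^T(L+K)y&\le(\lambda_n+\ta_{\max})\|y_S\|^2.\label{eq:restrict}
\end{align}
\end{theorem}

Inequality \eqref{eq:sup} is the main estimate. It is proved by routing one unit of flow from an agent to the agents whose opinions she averages. Inequality \eqref{eq:restrict} removes the honest agents from the analysis. Together they avoid the restricted invertibility estimates that \cite{JP} identified as the obstacle for general $S$.

\section{Price of Misreporting}

Except in Corollary~\ref{cor:hetero}, all agents in this section have the same susceptibility $\alpha$. We call $\max_iD_i/\ta$ the \emph{relative degree}. It is within a factor of two of $\lambda_n/\ta$.

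\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose that the susceptibility is common and the relative degree is at most $d$, where $d>0$. For every nonempty $S\subseteq[n]$,
\begin{equation}\label{eq:upper}
\pom\le1+200\,\frac{d^2}{1+d}\,|S|^{(1-2/d)_+}
\end{equation}
and
\begin{equation}\label{eq:linear}
\pom\le2+\frac52\Big(1+\frac{\lambda_n}{\ta}\Big)|S|.
\end{equation}
If $d<1+\sqrt3$, then with $\eta=d/(1+d)$ and $\Delta=d^2/(1+d)<2$ we also have
\begin{equation}\label{eq:small}
\pom\le1+\frac{2\Delta}{1-\Delta/2}+\frac{(1+4d)\eta\Delta}{(1-\Delta/2)^2}.
\end{equation}
\end{theorem}

Two agents already show that the factor $d^2/(1+d)$ is needed.

\begin{example}\label{ex:pair}
Join two strategic agents by an edge of weight $d\ta$, and let $s=(1,-1)$. Then $q_{12}=q_{21}=\ta d/(1+d)$, so $z=\frac1{1+2d}s$ and $z'=\frac{1+d}{1+3d}s$. Since $C(ts)=\alpha(8dt^2+2(1-t)^2)$,
\[
\pom=1+\frac{d^2}{1+d}\cdot\frac{2+7d+4d^2}{(1+3d)^2}\ \ge\ 1+\frac49\cdot\frac{d^2}{1+d}.
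\]
\end{example}

The power of $|S|$ is needed as well, and the two losses multiply.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $\alpha\in(0,1)$, $d>0$ and $2\le m\le n$, there is an instance on a weighted tree with $n$ nodes, common susceptibility $\alpha$, relative degree at most $d$ and $|S|=m$, for which
\[
\pom\ge1+c\,\frac{d^2}{1+d}\,m^{(1-7200/d)_+}.
\]
\end{theorem}

The tree has two ingredients. Between consecutive branching points we place two strategic intermediaries, weighted so that in the discounted network they listen mostly toward the root. The opinion of the root then reaches the bottom with little loss at each level. At the bottom we attach many strongly tied pairs. Each pair turns the opinion it receives into a disagreement, at a cost proportional to $d$.

\paragraph{Regimes of the Worst Case.}
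Let $\pom^*$ be the supremum of $\pom$ over instances with $n$ agents, $|S|=m\ge2$ and relative degree at most $d$. The two theorems give \eqref{eq:main}. Together with Example~\ref{ex:pair}, padded with extra agents as in the proof of Theorem~\ref{thm:lower}, they give the following, uniformly in $n$.
\begin{itemize}
\item As $d\to0$, $\pom^*=1+2d^2+O(d^3)$, uniformly in $m$.
\item For fixed $d<1+\sqrt3$, $\pom^*$ is bounded in $m$.
\item For fixed $d>7200$, $\pom^*$ grows polynomially in $m$, with exponent between $1-7200/d$ and $1-2/d$.
\item For $d\ge\ln m$, $\pom^*=\Theta(dm)$.
\end{itemize}

\paragraph{Comparison with the Spectral Bound.}
Taking $d=14400$ and $m=n$ in Theorem~\ref{thm:lower} gives the following.

\begin{corollary}\label{cor:nospectral}
For every common susceptibility $\alpha$ and every $n\ge2$, there is an instance on a weighted tree with $S=[n]$, $\lambda_n\le28800\,\ta$ and $\pom\ge c\sqrt n$. Hence no finite function of $\alpha$ and of an upper bound on $\lambda_n$ bounds $\pom$.
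\end{corollary}

The failure of \eqref{eq:JP} can also be seen by hand. For one edge of weight $1$ and $\alpha=0.9$, its right side is below $0.08$, while $\pom>1$ by Example~\ref{ex:pair}. The proof in \cite{JP} uses the identity $z_i'=B_{ii}s_i/\ta$, which does not hold in general. For instance, $s=\one$ always gives $z'=\one$.

Bounds that do not grow with the number of agents do hold in two special cases.

\begin{proposition}\label{prop:special}
Suppose that the susceptibility is common.
\begin{enumerate}
\item[(a)] If $S=[n]$ and all $B_{ii}$ are equal, as on a vertex-transitive weighted graph, then $\pom\le2+\frac52(1+\lambda_n/\ta)$.
\item[(b)] If $|S|=1$ and the relative degree is at most $d$, then $\pom\le\frac92+\frac54\sqrt d$. For each $d\ge1$, some such instance on a weighted star has $\pom\ge\lfloor\sqrt d\rfloor/16$.
\end{enumerate}
\end{proposition}

Part (a) is optimal up to a constant factor, by Example~\ref{ex:pair}. Part (b) shows that a second adversary raises the worst case from order $\sqrt d$ to order $d$. Finally, a bound linear in $|S|$ holds without a common susceptibility.

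\begin{corollary}[Heterogeneous Susceptibility]\label{cor:hetero}
For arbitrary $\alpha_i\in(0,1)$ and every $S$,
\[
\pom\le2\,\frac{1-\alpha_{\min}}{1-\alpha_{\max}}\left(1+\frac{\lambda_n+\ta_{\max}}{\ta_{\min}}\,|S|\right).
\]
\end{corollary}

\section{Managerial Insights and Discussion}

\subsection{Platform Governance}

For a common susceptibility, the worst-case bounds have two implications.

\smallskip\noindent\textbf{Degree caps.} A cap below $1+\sqrt3$ on the relative degree keeps the loss bounded however many users lie. A large constant cap does not, so the spectral radius alone is not a safe measure of vulnerability.

\smallskip\noindent\textbf{Counting manipulators.} At a given relative degree, $\pom$ is at most linear in the number of strategic users, wherever they sit. An upper estimate of $|S|$ therefore gives a guarantee without identifying anyone.

\subsection{Conclusion}

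We showed that the misreporting game has a unique pure equilibrium, and bounded its Price of Misreporting for every set of strategic agents. For common susceptibility and $|S|\ge2$, the bound is optimal up to a constant factor and a constant rescaling of the relative degree. The relative degree at which the worst case becomes unbounded lies between $1+\sqrt3$ and $7200$, and its exact value is open. Our lower bound uses unequal edge weights, so the worst case on unweighted graphs is open as well.

\appendix

\section{Proofs}\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:nash}}

The column $v=Be_i$ is nonnegative and nonzero, and $(L+K)v=\ta_ie_i$. For $j\ne i$ this gives
\[
v_j=\frac{\sum_lw_{jl}v_l}{D_j+\ta_j}\le\frac{D_j}{D_j+\ta_j}\max_lv_l<\max_lv_l .
\]
So the maximum is $v_i=B_{ii}>0$, and the bound on $h_{ij}$ follows. In particular $0\le q_{ij}\le w_{ij}$.

Let $x=Bs'$ for an arbitrary $s'\in\RR^n$. For $i\in S$, the cost $c_i(x)$ is a quadratic in $s_i'$ with leading coefficient at least $\alpha_iB_{ii}^2>0$. Since $\partial x_j/\partial s_i'=B_{ji}$, the report $s_i'$ is a best response exactly when
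\[
(1-\alpha_i)\sum_jw_{ij}(x_i-x_j)(B_{ii}-B_{ji})+\alpha_i(x_i-s_i)B_{ii}=0 .
\]
After division by $(1-\alpha_i)B_{ii}$, this is row $i$ of $(Q+K)x=Ks$. For $i\notin S$, the identity $(L+K)x=Ks'$ shows that the constraint $s_i'=s_i$ is row $i$ of the same system. Both $Q+K$ and $B$ are invertible, so there is exactly one pure equilibrium.

Against mixed strategies with finite second moments, the expected cost of $i$ is still a strictly convex quadratic in $s_i'$. Her best response is unique, so every such equilibrium is pure. \qed

\subsection*{Proof of Theorem~\ref{thm:shift}}

Fix an agent $a$. Let $g^T=e_a^T(Q+K)^{-1}$ and $p_i=\ta_ig_i$. Then $p$ is a probability vector and $z_a'=\sum_ip_is_i$. Put $f_{ij}=g_iq_{ij}$. Coordinate $i$ of $g^T(Q+K)=e_a^T$ reads
\begin{equation}\label{eq:div}
\sum_jf_{ij}-\sum_jf_{ji}=(e_a)_i-p_i .
\end{equation}
While the support of $f$ contains a directed cycle, possibly of length two, subtract the smallest value on that cycle from all its arcs. Each step preserves \eqref{eq:div} and shrinks the support. We end with a flow, again called $f$, that has acyclic support and satisfies \eqref{eq:div} and $0\le f_{ij}\le g_iw_{ij}$.

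Given $i$, let $R$ be the set of nodes reachable from $i$ by a nonempty path in the support. Then $i\notin R$, no flow leaves $R$, and all flow out of $i$ enters $R$. Summing \eqref{eq:div} over $R$ gives
\[
\sum_jf_{ij}\le\sum_{j\in R}p_j\le1-p_i .
\]
Consequently
\begin{equation}\label{eq:energy}
\sum_i\frac{p_i^2}{\ta_i}+\sum_{i,j}\frac{f_{ij}^2}{w_{ij}}
\le\sum_ig_ip_i+\sum_ig_i(1-p_i)=\sum_i\frac{p_i}{\ta_i}\le\frac1{\ta_{\min}} .
\end{equation}
Multiplying \eqref{eq:div} by $z_i$ and summing gives $\sum_{i,j}f_{ij}(z_i-z_j)=z_a-\sum_ip_iz_i$. Hence
\[
y_a=\sum_ip_i(s_i-z_i)-\sum_{i,j}f_{ij}(z_i-z_j).
\]
Each edge carries flow in at most one direction. By Cauchy--Schwarz, $y_a^2$ is therefore at most $\Phi(z)$ times the left side of \eqref{eq:energy}. This proves \eqref{eq:sup}.

For \eqref{eq:restrict}, let $E=y^T(L+K)y$. The vector $(L+K)y=K(s'-s)$ vanishes outside $S$. So
\[
E=y_S^T(L+K)y\le\sqrt{E}\,\sqrt{y_S^T(L+K)y_S}\le\sqrt E\,\sqrt{\lambda_n+\ta_{\max}}\,\|y_S\| ,
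\]
which is the claim. \qed

\subsection*{Normalization for a common susceptibility}

Divide all weights by $\ta$ and all costs by $\alpha$. This leaves $B$, the equilibrium and $\pom$ unchanged. In the next three proofs we may therefore take
\[
K=I,\qquad D_i\le d,\qquad C(x)=2x^TLx+\|x-s\|^2,
\]
and $\lambda_n$ then stands for the original $\lambda_n/\ta$. Write $C_0=C(z)$, $y=z'-z$ and $E=y^T(I+L)y$. From the definitions and $s=z+Lz$,
\begin{equation}\label{eq:basic}
\Phi(z)\le C_0,\qquad 2z^TLz\le C_0,\qquad C_0=\|s\|^2-\|z\|^2 .
\end{equation}
Theorem~\ref{thm:nash} gives
\begin{equation}\label{eq:y}
(I+Q)y=s-z-Qz=(L-Q)z .
\end{equation}
Expanding $C(z+y)$ and using $z-s=-Lz$ gives
\begin{equation}\label{eq:expand}
C(z')-C_0=2y^TLz+2y^TLy+\|y\|^2 .
\end{equation}
Since $2y^TLz\le\frac12y^TLy+2z^TLz$, it follows from \eqref{eq:basic} and \eqref{eq:restrict} that
\begin{equation}\label{eq:master}
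\pom\le2+\frac52\cdot\frac E{C_0}\le2+\frac52(1+\lambda_n)\frac{\|y_S\|^2}{C_0}.
\end{equation}

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $m=|S|$. By \eqref{eq:sup}, $\|y_S\|^2\le mC_0$. Thus \eqref{eq:master} gives \eqref{eq:linear}.

Set $\eta=d/(1+d)$ and $\Delta=\eta d=d-\eta$. Theorem~\ref{thm:nash} gives $(1-\eta)w_{ij}\le q_{ij}\le w_{ij}$. We use this twice. First, the vector $r=(L-Q)z$ satisfies $r_i^2\le\eta^2d\sum_jw_{ij}(z_i-z_j)^2$ by Cauchy--Schwarz. Summing over $i$,
\begin{equation}\label{eq:r}
\|r\|\le\eta\sqrt{dC_0}.
\end{equation}
Second, for every $v\in\RR^n$,
\begin{equation}\label{eq:coercive}
v^TQv=\sum_{i,j}q_{ij}v_i(v_i-v_j)\ge\frac12\sum_{i,j}q_{ij}(v_i^2-v_j^2)
=\frac12\sum_iv_i^2\sum_j(q_{ij}-q_{ji})\ge-\frac\Delta2\|v\|^2 .
\end{equation}

\paragraph{The case $d<1+\sqrt3$.}
Here $\Delta<2$. Taking the inner product of \eqref{eq:y} with $y$, and using \eqref{eq:r} and \eqref{eq:coercive}, gives
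\[
\|y\|\le\frac{\eta\sqrt{dC_0}}{1-\Delta/2}.
\]
Since $\lambda_n\le2d$, we have $\|Lz\|^2\le2d\,z^TLz\le dC_0$ and $2y^TLy+\|y\|^2\le(1+4d)\|y\|^2$. Substituting in \eqref{eq:expand} proves \eqref{eq:small}. If $d\le2$, then $1-\Delta/2\ge1/3$ and $(1+4d)\eta\le6$. In that case \eqref{eq:small} gives $\pom\le1+60\Delta$, which implies \eqref{eq:upper}.

\paragraph{The case $d>2$.}
By \eqref{eq:coercive}, the derivative of $\|e^{-tQ}v\|^2$ is at most $\Delta\|e^{-tQ}v\|^2$. So $\|e^{-tQ}\|\le e^{\Delta t/2}$. By \eqref{eq:y}, for every $T\ge0$,
\[
y=\int_0^Te^{-t}e^{-tQ}r\,\mathrm dt+e^{-T}e^{-TQ}y .
\]
We bound the first term in Euclidean norm and the second entry by entry. As $e^{-TQ}$ is row-stochastic, \eqref{eq:sup} gives $\|e^{-TQ}y\|_\infty\le\sqrt{C_0}$. Therefore
\[
\frac{\|y_S\|}{\sqrt{C_0}}\le\eta\sqrt d\int_0^Te^{(d/2-1)t}e^{-\eta t/2}\,\mathrm dt+e^{-T}\sqrt m .
\]
Choose $T=(\ln m)/d$ and put $\mu=m^{1-2/d}$. Then $e^{-T}\sqrt m=e^{(d/2-1)T}=\sqrt\mu$. Bounding either factor of the integrand by its maximum shows that the integral is at most $\sqrt\mu\,\min\{2/\eta,\,2/(d-2)\}$. We use the first option for $d\le3$ and the second for $d\ge3$. In both cases the first term is at most $2\sqrt{3\mu}$. Hence
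\[
\|y_S\|^2\le(1+2\sqrt3)^2\mu C_0\le20\mu C_0 .
\]
Now \eqref{eq:master} gives
\[
\pom-1\le1+50(1+2d)\mu\le(51+100d)\mu\le200\Delta\mu .
\]
The last step is the inequality $100d^2-151d-51\ge0$, which holds for $d\ge2$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: discounted weights on a tree.}
Suppose that the graph is a tree and all agents are strategic. We claim that for every edge $\{i,j\}$,
\begin{equation}\label{eq:series}
\frac1{q_{ij}}=\frac1{w_{ij}}+\frac1{1+\sum_{l\ne i}q_{jl}},
\end{equation}
where $l$ ranges over the other neighbors of $j$.

Let $v=Be_i$, and let $l\ne i$ be a neighbor of $j$. Let $U$ be the component that contains $l$ once $j$ is deleted. Both $v$ and $(v_j/B_{jj})Be_j$ solve $((I+L)x)_U=0$, and they agree at $j$, the only outside neighbor of $U$. The principal submatrix of $I+L$ on $U$ is invertible, so they agree on $U$. Thus $v_l=h_{jl}v_j$. Row $j$ of $(I+L)v=e_i$ becomes
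\[
w_{ij}(v_i-v_j)=\gamma v_j,\qquad\text{where }\gamma=1+\sum_{l\ne i}q_{jl}.
\]
So $h_{ij}=w_{ij}/(w_{ij}+\gamma)$ and $q_{ij}=w_{ij}\gamma/(w_{ij}+\gamma)$, which is \eqref{eq:series}.

\paragraph{Step 2: the construction.}
Let $k\ge10$ and $H$ be integers with $2^H\ge k$, and suppose that $d\ge600k$. Start from a complete $14$-ary tree of height $H$ with root $\rho$. Call its nodes \emph{hubs}, and give its leaves height $0$.
\begin{itemize}
\item Replace the edge from each hub $v$ to its parent hub $p$ by a path $v,u,u',p$, with weights $k$, $40k$, $40k$ in this order.
\item To each hub $v$ of height $0$, attach $8k$ paths $v,a,b$, with weights $w_{va}=1$ and $w_{ab}=d/2$.
\end{itemize}
All agents are strategic, and $s=e_\rho$. There are at most $(4+16k)14^H\le17k\,14^H$ nodes. Every weighted degree is at most $\max\{561k,\,1+d/2\}<d$.

\paragraph{Step 3: estimates for the discounted weights.}
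On the attached paths, \eqref{eq:series} gives
\begin{equation}\label{eq:pendant}
\tfrac12\le q_{va},\,q_{av}\le1,\qquad q_{ab}\le1,\qquad q_{ba}\le2 .
\end{equation}
We claim that every hub puts total discounted weight at least $4k$ on its children in the new tree. At height $0$ this follows from \eqref{eq:pendant}. If it holds at $v$, then three applications of \eqref{eq:series} give
\[
\frac1{q_{pu'}}\le\frac2{40k}+\frac1k+\frac1{4k}=\frac{1.3}k .
\]
Since $14k/1.3\ge4k$, the claim follows by induction on the height. The same estimate shows that any $13$ children of $p$ receive total weight at least $10k$ from $p$. Applying \eqref{eq:series} to the upward arcs, starting with $(u',p)$, we get
\begin{equation}\label{eq:up}
\frac1{q_{u'p}}\le\frac1{40k}+\frac1{10k}=\frac{0.125}k,\qquad
\frac1{q_{uu'}}\le\frac{0.15}k,\qquad
\frac1{q_{vu}}\le\frac{1.15}k .
\end{equation}
For the downward arcs, \eqref{eq:series} and $k\ge10$ give
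\begin{equation}\label{eq:down}
q_{uv}\le k,\qquad q_{u'u}\le k+1\le1.2k,\qquad q_{pu'}\le k+2\le1.2k .
\end{equation}

\paragraph{Step 4: the equilibrium.}
Define numbers $\ell_i\ge1$ from the leaves upward by
\[
\ell_i=1+\sum_{j\text{ child of }i}\frac{q_{ij}\ell_j}{q_{ji}+\ell_j}.
\]
Define $x$ from the root downward by
\begin{equation}\label{eq:x}
x_\rho=\frac1{\ell_\rho},\qquad x_j=\frac{q_{ji}}{q_{ji}+\ell_j}\,x_i\quad\text{for each child $j$ of $i$}.
\end{equation}
Entry $\rho$ of $(I+Q)x$ is $\ell_\rho x_\rho=1$. For a child $j$ of $i$, entry $j$ is $\ell_jx_j+q_{ji}(x_j-x_i)=0$. So $x=z'$.

By symmetry, hubs of equal height have equal values of $\ell$. From \eqref{eq:up} and \eqref{eq:down},
\begin{align*}
\ell_u&\le1+1.15\,\ell_v,\\
\ell_{u'}&\le1+0.18\,\ell_u\le1.18+0.207\,\ell_v,\\
\ell_p&\le1+14\cdot0.15\,\ell_{u'}\le3.5+\ell_v/2 .
\end{align*}
A hub of height $0$ has $\ell\le1+8k$, by \eqref{eq:pendant}. Hence a hub of height $t$ has $\ell\le7+8k2^{-t}$. In particular $x_\rho\ge1/15$, because $2^H\ge k$.

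By \eqref{eq:x}, \eqref{eq:up} and $\ln(1+t)\le t$,
\[
\ln\frac{x_p}{x_v}\le\frac{1.15\,\ell_v+0.15\,\ell_u+0.125\,\ell_{u'}}k\le\frac{1.35\,\ell_v+0.3}{k}\le\frac{2\ell_v}k .
\]
Summing over the heights $0,\dots,H-1$ shows that each hub $v$ of height $0$ has
\[
x_v\ge\tfrac1{15}\exp(-32-14H/k).
\]
On a path $v,a,b$ we have $\ell_b=1$ and $\ell_a\le2$. So \eqref{eq:pendant} and \eqref{eq:x} give $x_a\ge x_v/5$ and $x_a-x_b\ge x_a/3$. Each of the $8k\,14^H$ edges $\{a,b\}$ contributes $d(x_a-x_b)^2$ to $C(z')$. Also $C_0\le\|s\|^2=1$, by \eqref{eq:basic}. Thus, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:tree}
\pom\ge c_1\,d\,k\,14^He^{-28H/k}.
\end{equation}

\paragraph{Step 5: choice of parameters.}
Suppose first that $d>7200$ and $m\ge m_0$, where $m_0\ge e^{10}$ is a large absolute constant. Put
\[
k=\lfloor\min\{d/600,\ \ln m\}\rfloor\ge10,
\]
and let $H$ be the largest integer with $17k\,14^H\le m$. Then $k\,14^H>m/238$. In particular $14^H>m/(238\ln m)$, so $2^H\ge\ln m\ge k$ if $m_0$ is large enough. Moreover,
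\[
H\le\frac{\ln m}{\ln14},\qquad\frac1k\le\frac{660}d+\frac{1.1}{\ln m},\qquad\text{and hence}\qquad\frac{28H}k\le\frac{7200\ln m}d+12 .
\]
By \eqref{eq:tree}, this tree has at most $m$ nodes and $\pom\ge c_2\,d\,m^{1-7200/d}$, with $c_2>0$ absolute. Example~\ref{ex:pair} with $d/2$ in place of $d$ has $\pom\ge2$. Whichever of the two instances has the larger $\pom$ satisfies
\[
\pom-1\ge\tfrac12\pom\ge\tfrac12c_2\,d\,m^{1-7200/d}.
\]
If instead $d\le7200$ or $m<m_0$, then $m^{(1-7200/d)_+}\le m_0$. In this case Example~\ref{ex:pair} with $d/2$ in place of $d$ suffices, since it gives $\pom-1\ge\frac19d^2/(1+d)$.

In all cases we have a tree with at most $m$ nodes, all strategic, whose degrees are strictly below $d$. Add isolated agents with opinion $0$ until there are $n$ agents, and make enough of them strategic that $|S|=m$. This does not change $\pom$. Finally, join each new agent to a fixed old node by an edge of weight $\varepsilon$. By Theorem~\ref{thm:nash}, $\pom$ is continuous at $\varepsilon=0$. For small $\varepsilon>0$ we obtain a tree with degrees at most $d$, and $\pom-1$ decreases by at most half. \qed

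\subsection*{Proof of Proposition~\ref{prop:special}}

(a) The matrix $B=(I+L)^{-1}$ is symmetric with constant diagonal, so $q_{ij}=q_{ji}$. Thus $Q$ is symmetric and $0\preceq Q\preceq L$. By \eqref{eq:y} and Cauchy--Schwarz,
\[
y^T(I+Q)y=y^T(s-z)-y^TQz\le\sqrt{y^T(I+Q)y}\,\sqrt{\|s-z\|^2+z^TQz}.
\]
Hence $\|y\|^2\le\Phi(z)\le C_0$, and \eqref{eq:master} gives the bound.

(b) Let $S=\{i\}$. Then $y$ is a multiple of $Be_i$, so $y_j=h_{ij}y_i$. Put $\tau=\sum_jq_{ij}$ and $\sigma=\sum_jq_{ij}^2/w_{ij}$. By Cauchy--Schwarz, $\sigma\ge\tau^2/d$. Row $i$ of \eqref{eq:y} reads
\[
(1+\sigma)y_i=s_i-z_i-\sum_jq_{ij}(z_i-z_j).
\]
The square of the right side is at most $(1+\sigma)\Phi(z)$, so $y_i^2\le C_0/(1+\sigma)$. Since $(I+L)y$ is supported on $\{i\}$,
\[
E=(1+\tau)y_i^2\le\frac{1+\tau}{1+\tau^2/d}\,C_0\le\Big(1+\frac{\sqrt d}2\Big)C_0 .
\]
The upper bound now follows from \eqref{eq:master}.

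For the lower bound, let $N=\lfloor\sqrt d\rfloor$. Take a star with strategic center $i$, with $N$ honest leaves, with all edge weights equal to $N$, and with $s=e_i$. Its degrees are at most $N^2\le d$. Each leaf $j$ has $z_j'=\frac N{N+1}z_i'$ and $q_{ij}=\frac N{N+1}$. So $z_i'=(1+N^2/(N+1)^2)^{-1}\ge1/2$ and $z_j'\ge1/4$. Thus $C(z')\ge N/16$, while $C_0\le1$. \qed

\subsection*{Proof of Corollary~\ref{cor:hetero}}

We return to the original scaling. By \eqref{eq:pyth} and Theorem~\ref{thm:shift},
\[
\Phi(z')\le\Phi(z)+(\lambda_n+\ta_{\max})\,|S|\,\frac{\Phi(z)}{\ta_{\min}}.
\]
Now apply the upper bound in \eqref{eq:sandwich} to $z'$ and the lower bound to $z$. \qed

\end{document}
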